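\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\cW}{\mathcal{W}}

\title{Error probabilities of stability selection via a cumulant bound\\ for bounded U-statistics of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability selection ranks covariates by how often a base method selects them on subsamples. Its distribution-free error bounds treat this frequency like an average of $L$ independent votes, where $1/L$ is the fraction of the data in a subsample. The true variance can be much smaller. We show that it can be used without losing the effective sample size $L$. For every U-statistic $U$ of order $m$ with a kernel in $[0,1]$, based on $N$ i.i.d.\ observations, the cumulants satisfy
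\[
|\kappa_j(U)|\le j!\,(Cm/N)^{j-2}\Var(U),\qquad j\ge3,
\]
with an absolute constant $C$. There is no restriction on $m$ and no non-degeneracy condition, and the factor $m/N$ is optimal. Bernstein's inequality with the exact variance and Cram\'er's relative error bound follow for all orders. For stability selection with $L$ disjoint subsamples, any number of covariate subsets and at least $\max(N,L^2)$ iterations, we deduce a studentised rule with an essentially Gaussian bound on false positives. The bound holds for every base method, and it is asymptotically attained when the variance is not too small. Our constants are large, so the results concern large $L$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Stability selection \citep{MB,SS} runs a variable selection method, called the \emph{base method}, on many subsamples of the data and keeps the covariates that are selected often. Its appeal is that false positives can be controlled while the base method remains a black box.

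\citet{BDB} extended the procedure to large datasets. In each of $T$ iterations they split the $N$ observations into $L$ disjoint subsamples and the $D$ covariates into $V$ disjoint subsets. For $V=1$ they proved an error bound which is essentially the Chernoff bound for $L$ independent votes. This bound does not depend on $T$, so it gives no credit for splitting the data more than once. In their experiments it was conservative, and they asked for a refinement.

As $T$ grows, the selection frequency of a covariate converges to a U-statistic of order $m=N/L$. Its variance is never larger than that of an average of $L$ independent votes, and it can be smaller by an arbitrarily large factor. One would like to insert this variance in the tail bound. The obstacle is the order. The classical inequalities that use the smaller variance are void once $m$ exceeds $\sqrt N$, that is, once the subsamples are larger than their number. This is the usual situation in stability selection.

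\subsection{Contributions}

We prove that a bounded U-statistic of any order obeys the same cumulant bounds as an average of $N/m$ bounded independent variables \emph{with the same variance}. The inequalities of Bernstein and Cram\'er therefore carry over in their classical form. The result is not specific to variable selection: it applies to any bounded statistic averaged over subsamples, such as the prediction of a subsampled random forest with bounded responses.

We then show that the variance can be estimated, with exponentially small failure probability, from the votes that the procedure of \citet{BDB} already collects. This gives a threshold for each covariate that adapts to the unknown base method.

\subsection{Overview of results}

Let $U$ be a U-statistic with a kernel in $[0,1]$, mean $p$ and variance $\sigma^2$, and let $L=N/m$. Theorem~\ref{th:main} is the cumulant bound. It implies
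\[
\PP[U-p\ge t]\le\exp\Big(-\frac{t^2}{2\sigma^2+Ct/L}\Big).
\]
It also implies that, for every $z\ge1$, the quantile of $U$ at the Gaussian level $z$ is within $Cz^2/L$ of $p+z\sigma$ (Corollary~\ref{co:tails}). Theorem~\ref{th:stud} gives the corresponding statement for the observed selection frequency and an estimate of $\sigma$, provided $T\ge\max(N,L^2)$. The resulting control of false positives is valid for all base methods. It is asymptotically exact for a covariate at the boundary of the uninformative set if $z\to\infty$ and $z^3=o(L\sigma)$ (Corollary~\ref{co:rule}).

\subsection{Organization of the paper}

Section~\ref{se:methods} presents the procedure and the related literature. Section~\ref{se:analysis} states the results and works out an example. Section~\ref{se:disc} discusses their limits. The proofs are in the appendix.

\section{Methods}\label{se:methods}

\subsection{Description of the algorithm}

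The data are i.i.d.\ observations $Z_1,\dots,Z_N$ with an arbitrary law $P$. Each consists of $D$ covariates and an outcome. We fix $L\ge2$ and assume $N=Lm$, which can be arranged by discarding fewer than $L$ observations. The following steps are repeated independently $T$ times.
\begin{enumerate}
\item Permute the observations uniformly at random and cut them into $L$ subsamples of size $m$.
\item Independently, partition the covariates at random into $V$ subsets of nearly equal size.
\item Run the base method on each of the $LV$ submatrices. A subsample \emph{votes} for covariate $d$ if $d$ is selected on that subsample.
\end{enumerate}
Let $\Pi_i(d)$ be the fraction of iterations in which the subsample containing observation $i$ votes for $d$. Put
\begin{equation}\label{eq:defs}
\Pi(d)=\frac1N\sum_{i=1}^N\Pi_i(d),\qquad
\hat\sigma(d)^2=\frac1{(L-1)^2}\sum_{i=1}^N\big(\Pi_i(d)-\Pi(d)\big)^2 .
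\end{equation}
Then $\Pi(d)$ is the selection frequency of \citet{BDB}, whose output is $S_\tau=\{d:\Pi(d)\ge\tau\}$. The quantity $\hat\sigma(d)^2$ is a Monte Carlo version of the jackknife variance estimate \citep{ES,WHE}. Besides $S_\tau$ we study the \emph{studentised rule}
\begin{equation}\label{eq:rule}
\hat S=\Big\{d:\ \Pi(d)\ge\theta+z\,\hat\sigma(d)+Kz^2/L\Big\},
\end{equation}
with parameters $\theta\in(0,1)$, $z\ge1$ and $K\ge0$.

\subsection{Comparison to previous work}

The distribution-free bounds of \citet{MB}, \citet{SS} and \citet{BDB} depend on the base method only through its selection probabilities. Sharper bounds are known under shape constraints on the law of the frequencies \citep{SS} and under conditions on simultaneous selections \citep{MM}. We make neither kind of assumption.

For U-statistics, several inequalities of Bernstein type bound the tail by a multiple of $\exp(-t^2/(2s^2+bt))$. Write $h$ for the kernel and $\zeta=\Var(\E[h\mid Z_1])$. For $m\le N/2$ they compare as follows, up to absolute constants.
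\begin{center}
\begin{tabular}{lll}
\hline
 & variance term $s^2$ & scale $b$\\
\hline
\citet{H63} & $(m/N)\Var(h)$ & $m/N$\\
\citet{Arc} & $m^2\zeta/N$ & $m^{O(m)}/N$\\
\citet{Mau} & $m^2\zeta/N+m^4/N^2$ & $m^2/N$\\
Corollary~\ref{co:tails} & $\Var(U)$ & $m/N$\\
\hline
\end{tabular}
\end{center}
The recent bounds of \citet{ACKW} for finite populations are of Hoeffding's type.

The closest work concerns U-statistics of growing order. \citet{SCK} and \citet{PCM} give Gaussian approximations with absolute error bounds. \citet{Min} shows that $\zeta$ governs the sub-Gaussian deviations over a restricted range, and \citet{MY} extend this analysis to U-processes. \citet{RS} bound the distance between a U-statistic and its linear part by $m/N$ times a squared logarithm. They allow sub-exponential kernels, which we do not. For bounded kernels, Lemma~\ref{le:real} below gives an exponential tail for this distance at the scale $m/N$, at all deviation levels.

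Cumulant bounds and Cram\'er-type theorems are known for fixed order; see \citet{DE} and, for studentised statistics, \citet{SZ}. For general order, the dependency graph bound of \citet{FMN} gives $|\kappa_j(U)|\le j!\,(Cm^2/N)^{j-1}$. To our knowledge, no cumulant bound at the scale $m/N$ was known, and no Bernstein inequality combining this scale with the exact variance.

We borrow several ideas. Lemma~\ref{le:ros} is a form of the moment inequalities of \citet{GLZ} and of the hypercontractive inequality of \citet{KLM}; we include a short proof. Recentring at the solution of a mean-field equation is standard in Laplace approximations \citep{Bol}. Representing complex weights by probabilities on a complex domain is a device from physics \citep{Wei}. The passage from cumulants to tail probabilities is taken from \citet{SaSt}.

\subsection{Base methods}

The base method can be any measurable rule, deterministic or randomised. For a covariate $d$, let $h_d(z_1,\dots,z_m)$ be the probability that a subsample with these observations votes for $d$. The probability is over the order of the observations, the covariate partition and the internal randomness of the method. Thus $h_d$ is symmetric and takes values in $[0,1]$.

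Let $U_d$ be the U-statistic with kernel $h_d$. Given the data, $\Pi(d)$ is an average of $T$ i.i.d.\ variables in $[0,1]$ with mean $U_d$. We write
\[
p(d)=\E U_d,\qquad \sigma(d)^2=\Var(U_d),\qquad A_\theta=\{d:p(d)\le\theta\}.
\]
Following \citet{SS} and \citet{BDB}, we count the selection of a covariate in $A_\theta$ as a false positive.

\section{Analysis}\label{se:analysis}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\tail$ for the upper tail of the standard normal law.

\subsection{Subsampling of observations}\label{se:obs}

In this subsection $1\le m\le N$ are arbitrary, and $L=N/m$ need not be an integer. Let $Z_1,\dots,Z_N$ be i.i.d.\ in a measurable space $\Omega$, and let $h:\Omega^m\to[0,1]$ be measurable and symmetric. Put
\[
U=\binom Nm^{-1}\sum_{|S|=m}h(Z_S),\qquad p=\E U,\qquad\sigma^2=\Var(U).
\]
The cumulants are defined by $\log\E e^{sU}=\sum_{j\ge1}\kappa_j(U)s^j/j!$ for small $s$.

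\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ such that, for all $N$, $m$, $h$ and every law of the observations,
\[
|\kappa_j(U)|\le j!\,\Big(\frac{C_0}{L}\Big)^{j-2}\sigma^2\qquad\text{for all }j\ge3 .
\]
\end{theorem}

\begin{corollary}\label{co:tails}
The following statements hold for $U-p$, and also with $p-U$ in its place.
\begin{itemize}
\item[(i)] For all $t>0$,
\[
\PP[U-p\ge t]\le\exp\Big(-\frac{t^2}{2\sigma^2+4C_0t/L}\Big).
\]
\item[(ii)] If $z\ge0$ and $1+z\le cL\sigma$, then
\[
\Big|\log\frac{\PP[U-p\ge z\sigma]}{\tail(z)}\Big|\le C\,\frac{1+z^3}{L\sigma}.
\]
\item[(iii)] For all $z\ge1$,
\[
\PP\Big[U-p\ge z\sigma+\frac{Cz^2}L\Big]\le\tail(z)\le\PP\Big[U-p\ge z\sigma-\frac{Cz^2}L\Big].
\]
\end{itemize}
\end{corollary}

\begin{remark}
The factor $1/L$ in Theorem~\ref{th:main} is optimal for every pair $(m,N)$. Let the observations be Bernoulli$(\varepsilon)$ and let $h$ be their maximum. Then $U=0$ if no observation equals one, and $U=1/L$ if exactly one does. As $\varepsilon\to0$ we get $\kappa_j(U)=N\varepsilon L^{-j}+O(\varepsilon^2)$. Hence $\kappa_j(U)/\sigma^2\to L^{-(j-2)}$.
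\end{remark}

{\em Idea of the proof.} We show that $\E e^{\lambda LU}$ has no zero in a complex disc whose radius is an absolute constant. Up to a constant, $LU$ is a sum of independent terms plus a remainder of order one. This alone is not enough. For imaginary $\lambda$ the transform of the independent part can be exponentially small in $L$, so even a bounded remainder could cancel it. We therefore absorb the linear part exactly into a complex product measure, found by a fixed point argument. We then express the moments of the new remainder as moments under a true probability measure, and bound them there. Bessel's inequality, applied to the kernel with some arguments frozen, is what produces $m/N$ in place of $m^2/N$.

\subsection{Control of false positives}\label{se:fp}

We return to the procedure of Section~\ref{se:methods}. The statements below hold for every base method, every $P$ and every $V$. The first concerns a fixed threshold.

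\begin{corollary}\label{co:fixed}
For $T\ge1$ and $\tau\in(0,1)$ put
\[
e(d)=\exp\Big(-\frac{(\tau-p(d))^2}{2\sigma(d)^2+1/(2T)+4C_0|\tau-p(d)|/L}\Big).
\]
If $\theta<\tau$, then $\E|S_\tau\cap A_\theta|\le\sum_{d\in A_\theta}e(d)$. If $\tau<\theta$, then $\E|S_\tau^c\cap A_\theta^c|\le\sum_{d\notin A_\theta}e(d)$.
\end{corollary}

The variance $\sigma(d)^2$ is unknown. The next theorem replaces it by the estimate \eqref{eq:defs}.

\begin{theorem}\label{th:stud}
There is an absolute constant $C_*$ such that, if $T\ge\max(N,L^2)$, then for every covariate $d$ and every $z\ge1$,
\begin{align*}
\PP\big[\Pi(d)-p(d)\ge z\hat\sigma(d)+C_*z^2/L\big]&\le(1+e^{-z^2})\,\tail(z),\\
\PP\big[\Pi(d)-p(d)\ge z\hat\sigma(d)-C_*z^2/L\big]&\ge(1-e^{-z^2})\,\tail(z).
\end{align*}
The same holds for $p(d)-\Pi(d)$.
\end{theorem}

\begin{corollary}\label{co:rule}
Let $T\ge\max(N,L^2)$ and let $\hat S$ be given by \eqref{eq:rule}.
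\begin{itemize}
\item[(i)] If $K\ge C_*$, then $\E|\hat S\cap A_\theta|\le(1+e^{-z^2})\,|A_\theta|\,\tail(z)$.
\item[(ii)] If $p(d)\ge\theta+2z\sigma(d)+(K+C)z^2/L$, then $\PP[d\notin\hat S]\le(1+e^{-z^2})\,\tail(z)$.
\item[(iii)] Consider any sequence of problems with $K\ge0$ fixed, $z\to\infty$ and $z^3/(L\sigma(d))\to0$. If $p(d)=\theta$, then $\PP[d\in\hat S]/\tail(z)\to1$. If $\tau=p(d)+z\sigma(d)$, then $\PP[d\in S_\tau]/\tail(z)\to1$.
\end{itemize}
\end{corollary}

{\em Interpretation.} Choosing $\tail(z)=\alpha/D$ in (i) bounds the expected number of false positives by $(1+e^{-z^2})\alpha$, whatever the dependence between covariates. Part (iii) identifies the error probability itself, including its leading constant. In this part the base method, the law $P$ and the subsample size may all change along the sequence. It also allows $K=0$, in which case the rule contains no unspecified constant. If $L\sigma(d)^2$ stays bounded away from zero and $\alpha$ is fixed, its conditions read $D\to\infty$ and $\log D=o(L^{1/3})$. This is the classical Cram\'er range for $L$ independent summands.

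\subsection{Randomization by taking covariate subsets}\label{se:cov}

Covariate subsets enter the results above through the kernels $h_d$. We compute their effect on the variance in a Gaussian version of the score model of \citet{BDB}. Each observation consists of $D$ independent standard normal entries, so all covariates are noise. The score of a covariate is its subsample mean, and the base method selects the covariate with the largest score. Suppose that all covariate subsets have size $D'=D/V\ge2$. Then $p(d)=p=1/D'$.

\begin{proposition}\label{pr:score}
In this model let $M$ be the expected maximum of $D'$ independent standard normal variables. Then
\[
0\le L\sigma(d)^2-\frac D{D-1}\,p^2M^2\le p\Big(\frac1m+\frac1L\Big).
\]
\end{proposition}

For large $m$ and $L$, the variance is thus about $p^2M^2/L$, where $M^2\le2\log(1/p)$. An average of $L$ independent votes has variance $p(1-p)/L$. For $D'=100$ we have $M\approx2.51$, and the two differ by a factor of about $16$. The factor tends to infinity with $D'$. No bound that depends on the selection probability alone can reflect this gain.

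\section{Discussion/Conclusion}\label{se:disc}

Averaging a bounded statistic over all subsamples of size $N/L$ has two separate effects. The variance can fall far below that of a single split, by an amount that depends on the statistic. The departure from Gaussian behaviour is always controlled by $1/L$. For stability selection with sufficiently many iterations, the parameters $L$ and $V$ therefore affect the quantiles of a selection frequency only through its mean and variance, up to an error of order $z^2/L$. Both quantities are estimated by the procedure.

The results have limits. We have not optimised the absolute constants, and those in our proofs are very large. We claim no numerical improvement over earlier bounds for small values such as $L=2$. The studentised rule is analysed only for $T\ge\max(N,L^2)$. The Gaussian approximation concerns moderate deviations, and at a fixed distance $\tau-p(d)$ we do not identify the exact error probability. Finally, how the means $p(d)$ vary with $L$ and $V$, and whether they reflect true relevance, remain properties of the particular base method.

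\appendix
\section{Proofs of theoretical results}

\subsection{Proofs of Section~\ref{se:obs}}

It suffices to prove Theorem~\ref{th:main} for finite $\Omega$. Indeed, $h$ is measurable for the $m$-th power of a countably generated $\sigma$-field. By martingale convergence it is an almost sure limit of symmetric kernels in $[0,1]$, each defined on a finite partition of $\Omega$. All moments of $U$ converge along this approximation. So let $\Omega$ be finite, and write $Pf=\int f\,dP$. Let
\[
\rho_k=\binom mk\Big/\binom Nk\le L^{-k}
\]
be the probability that a uniform $m$-subset of $\{1,\dots,N\}$ contains $k$ given points.

We need the decomposition of \citet{H48} relative to complex measures. Let
\[
\cW=\big\{w:\Omega\to\mathbb C\ :\ Pw=1,\ \ |w-1|\le\tfrac12,\ \ P|w-1|^2\le1/m\big\}.
\]
This set is convex and compact. Its elements satisfy $P|w|^2\le1+1/m$. For $w\in\cW$ let $Q=wP$, a complex measure of total mass one, and define for $0\le k\le m$
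\[
h^w_k(z_1,\dots,z_k)=\int h\;d(\delta_{z_1}-Q)\cdots d(\delta_{z_k}-Q)\,dQ^{m-k}.
\]
Each $h_k^w$ is symmetric and has $Q$-integral zero in each argument. Writing $\delta_z=Q+(\delta_z-Q)$ in every argument of $h$ gives
\begin{equation}\label{eq:dec}
LU=Lh_0^w+\sum_{i=1}^Nh_1^w(Z_i)+R_w,\qquad
R_w=L\sum_{2\le|S|\le m}\rho_{|S|}\,h^w_{|S|}(Z_S).
\end{equation}
For $w\equiv1$ we write $h_k$ and $R$. In that case the terms are orthogonal. With $\beta_k=\binom mkP^kh_k^2$ we have
\begin{equation}\label{eq:var}
\sum_{k\ge1}\beta_k=\Var(h)\le\tfrac14,\qquad\sigma^2=\sum_{k\ge1}\rho_k\beta_k .
\end{equation}

\begin{lemma}[Kernels with frozen arguments]\label{le:ker}
For $w\in\cW$, $0\le j\le k\le m$ and $z\in\Omega^j$,
\begin{equation}\label{eq:ker}
\binom{m-j}{k-j}\int|h_k^w(z,y)|^2\,dP^{k-j}(y)\le e\,16^k .
\end{equation}
Consequently, for every $J\subset\{1,\dots,N\}$,
\begin{equation}\label{eq:global}
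\sum_{S\supset J,\ |S|=k}\rho_k^2\,\E\big[|h_k^w(Z_S)|^2\,\big|\,Z_J\big]\le e\,16^k\,L^{-k-|J|}.
\end{equation}
\end{lemma}

\begin{proof}
Put $n=m-j$ and $l=k-j$. Integrate the first $j$ arguments of $h$ against $\delta_{z_1}-Q,\dots,\delta_{z_j}-Q$. The result is a symmetric function $G$ of $n$ arguments with $|G|\le4^j$. The function $F=G\,w^{\otimes n}$ has norm at most $\sqrt e\,4^j$ in $L^2(P^n)$. By orthogonality, its ordinary Hoeffding kernels $F_i$ satisfy $\|F_i\|_2\le\sqrt e\,4^j\binom ni^{-1/2}$.

With $\mu_y=w(y)\delta_y-Q$ we have
\[
F_i(y_1,\dots,y_i)=\int G\,d\mu_{y_1}\cdots d\mu_{y_i}\,dQ^{n-i},\qquad
w(y)(\delta_y-Q)=\mu_y+(1-w(y))Q .
\]
Therefore
\[
h_k^w(z,y)\prod_{a=1}^lw(y_a)=\sum_{I\subset\{1,\dots,l\}}F_{|I|}(y_I)\prod_{a\notin I}(1-w(y_a)).
\]
A term with $|I|=i$ has norm at most $\|F_i\|_2\,m^{-(l-i)/2}$ in $L^2(P^l)$. This is at most $\sqrt e\,4^j\binom nl^{-1/2}$, because $\binom nl\le\binom nim^{l-i}$. There are $2^l$ terms and $|w|\ge1/2$, which proves \eqref{eq:ker}.

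For $|J|=j\le k$, the sum in \eqref{eq:global} has $\binom{N-j}{k-j}$ terms, and $\binom{N-j}{k-j}/\binom{m-j}{k-j}=\rho_j/\rho_k$. It is therefore at most $e\,16^k\rho_k\rho_j$.
\end{proof}

Let $\xi_1,\dots,\xi_N$ be independent. We call a family $(F_S)_{S\subset\{1,\dots,N\}}$ \emph{canonical} if each $F_S$ is a bounded function of $\xi_S$ with mean zero in each of its arguments. The values may lie in a separable Hilbert space.

\begin{lemma}[Moment inequality]\label{le:ros}
For a canonical family put $\Gamma_J=\sum_{S\supset J}\E[\|F_S\|^2\mid\xi_J]$. Then, for $q\ge2$,
\[
\E\Big\|\sum_S(3q)^{-|S|/2}F_S\Big\|^q\le\sum_Jq^{|J|q/2}\,\E\,\Gamma_J^{q/2}.
\]
\end{lemma}

\begin{proof}
For vectors $a,b$, Taylor's formula gives
\[
\|a+b\|^q\le\|a\|^q+q\|a\|^{q-2}\operatorname{Re}\langle a,b\rangle+\tfrac12q^2(\|a\|+\|b\|)^{q-2}\|b\|^2 .
\]
Distinguishing whether $\|b\|\le\|a\|/q$ or not, we find $(\|a\|+\|b\|)^{q-2}\le e\|a\|^{q-2}+e(q\|b\|)^{q-2}$. Take $a$ fixed and $b=f/\sqrt{3q}$ with $\E f=0$. By Bernoulli's inequality,
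\begin{equation}\label{eq:one}
\begin{aligned}
\E\big\|a+f/\sqrt{3q}\big\|^q&\le\|a\|^q+\tfrac q2\|a\|^{q-2}\E\|f\|^2+q^{q/2}\E\|f\|^q\\
&\le\big(\|a\|^2+\E\|f\|^2\big)^{q/2}+q^{q/2}\E\|f\|^q .
\end{aligned}
\end{equation}

We now use induction on $N$, for all Hilbert spaces $\mathcal H$ at once. The case $N=0$ is trivial. Condition on $\xi_1,\dots,\xi_{N-1}$ and apply \eqref{eq:one} to
\[
a=\sum_{S\not\ni N}(3q)^{-|S|/2}F_S,\qquad f=\sum_{S\not\ni N}(3q)^{-|S|/2}F_{S\cup\{N\}} .
\]
For the first term on the right of \eqref{eq:one}, apply the induction hypothesis to the family $(F_S,F_{S\cup\{N\}})_{S\not\ni N}$, with values in $\mathcal H\oplus L^2(\xi_N;\mathcal H)$. This yields the terms with $N\notin J$. For the second term, fix $\xi_N$ and apply it to $(F_{S\cup\{N\}})_{S\not\ni N}$. This yields the terms with $N\in J$.
\end{proof}

\begin{lemma}[Moments of order up to $L$]\label{le:low}
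Let $B=1100$. Let $(F_S)$ be a complex-valued canonical family with $F_S=0$ for $|S|<2$, and suppose that, for all $k$ and $J$,
\[
\sum_{S\supset J,\ |S|=k}\E\big[|F_S|^2\,\big|\,\xi_J\big]\le B^kL^{-k-|J|}.
\]
Put $F=L\sum_SF_S$. There is an absolute constant $c_1>0$ such that, for every integer $q$ with $2\le q\le c_1L$,
\[
\E|F|^2\le C\qquad\text{and}\qquad\E|F|^q\le C^qq!\,\E|F|^2 .
\]
\end{lemma}

\begin{proof}
Put $\eta=3\cdot36^2Bq/L$ and choose $c_1$ so that $\eta\le1/2$. Let $F^{(k)}=\sum_{|S|=k}F_S$. Orthogonality and the case $J=\emptyset$ give $\E|F|^2\le L^2\sum_{k\ge2}(B/L)^k\le2B^2$.

Let $q\ge3$ and apply Lemma~\ref{le:ros} to the sets of size $k$ only. We have $\Gamma_J^{q/2}\le(B^kL^{-k-|J|})^{q/2-1}\Gamma_J$ and $q\le L$. Hence
\begin{align*}
\E|F^{(k)}|^q&\le(3q)^{kq/2}(B/L)^{k(q/2-1)}\sum_Jq^{|J|}\,\E\Gamma_J\\
&=(3Bq/L)^{k(q/2-1)}\big(3q(1+q)\big)^k\,\E|F^{(k)}|^2
\le\eta^{k(q/2-1)}L^{-2}\,\E|F|^2 .
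\end{align*}
The last step uses $3q(1+q)\le36^{q-2}$. Take $q$-th roots and sum over $k\ge2$. The resulting geometric series has ratio $\eta^{1/2-1/q}\le2^{-1/6}$, so
\[
\E|F|^q\le10^q(\eta L)^{q-2}\,\E|F|^2 .
\]
We conclude with $q^q\le e^qq!$.
\end{proof}

From now on let $Y=L(U-p)$ and $v=\Var(Y)=L^2\sigma^2$. Then $Y=H+R$ with $H=\sum_ih_1(Z_i)$. By \eqref{eq:var}, $\E H^2=L\beta_1\le\min(v,L)$ and $\E R^2\le v$. Since $|h_1|\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:H}
\E e^{aH}\le\exp\big(a^2\,\E H^2\big)\qquad\text{for }-1\le a\le1 .
\end{equation}

\begin{lemma}[The real remainder]\label{le:real}
For all integers $q\ge2$ we have $\E|R|^q\le C^qq!\min(1,v)$.
\end{lemma}

\begin{proof}
For $q\le c_1L$, use Lemma~\ref{le:low} and \eqref{eq:global} with $w\equiv1$.

Let $q>c_1L$. As $|Y|\le L$, we have $\E|Y|^q\le L^{q-2}v\le q!\,e^Lv$. The inequality $|x|^q\le q!\,(e^x+e^{-x}-2)$ and \eqref{eq:H} give $\E|H|^q\le2q!\,e^Lv$. Since $v\le L^2\le e^L$, it follows that
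\[
\E|R|^q\le2^{q+1}q!\,e^{2L}\min(1,v).
\]
Finally $e^{2L}\le(e^{2/c_1})^q$.
\end{proof}

\begin{lemma}[Absence of zeros]\label{le:zero}
There is an absolute constant $c_2>0$ such that $\E e^{\lambda LU}\ne0$ for all complex $\lambda$ with $|\lambda|\le c_2$.
\end{lemma}

\begin{proof}
{\em Step 1: removing the linear part.} Let $|\lambda|\le1/40$. For $w\in\cW$ we have $(P|w|)^m\le\sqrt e$. Together with \eqref{eq:ker} this gives
\begin{equation}\label{eq:h1}
|h_0^w|\le2,\qquad|h_1^w|\le4,\qquad P|h_1^w|^2\le44/m .
\end{equation}
Put $u=e^{\lambda h_1^w}-1$, so that $|u|\le2|\lambda h_1^w|\le1/5$, and define
\[
\Psi(w)=\frac{1+u}{1+Pu}=1+\frac{u-Pu}{1+Pu}.
\]
Then $P\Psi(w)=1$ and $|\Psi(w)-1|\le1/2$. Moreover $P|\Psi(w)-1|^2\le(5/4)^2P|u|^2\le1/m$. So $\Psi$ is a continuous map of $\cW$ into itself, and by Brouwer's theorem it has a fixed point $w$.

For this $w$, the function $e^{\lambda h_1^w}$ is a nonzero multiple of $w$. By \eqref{eq:dec}, $\E e^{\lambda LU}$ is therefore a nonzero multiple of
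\begin{equation}\label{eq:series}
\int e^{\lambda R_w}\,dQ^N=1+\sum_{q\ge2}\frac{\lambda^q}{q!}M_q,\qquad M_q=\int R_w^q\,dQ^N .
\end{equation}
Here we used $M_0=1$ and $M_1=0$. We claim that $|M_q|\le C^qq!$ for all $q\ge2$, uniformly over $w\in\cW$. This proves the lemma, since the series in \eqref{eq:series} then has modulus less than one for $|\lambda|\le1/(2C)$.

{\em Step 2: moments of order $q\le c_1L$.} Enlarge the observations to i.i.d.\ pairs $\xi_i=(Z_i,\omega_i)$, where $\omega_i=5e^{\mathrm{i}\vartheta_i}$. Given $Z_i=z$, the angle $\vartheta_i$ has density
\[
1+2\operatorname{Re}\sum_{n\ge1}w(z)\,5^{-n}e^{-\mathrm{i}n\vartheta}
\]
with respect to the uniform law on $[0,2\pi)$. This is a probability density because $|w|\le2$. By construction,
\begin{equation}\label{eq:omega}
\E[\omega_i^n\mid Z_i]=w(Z_i)\qquad\text{for every }n\ge1 .
\end{equation}
For $2\le|S|\le m$ put
\[
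F_S=\rho_{|S|}\,h^w_{|S|}(Z_S)\prod_{i\in S}\omega_i ,
\]
and put $F_S=0$ otherwise. This family is canonical by \eqref{eq:omega}, since $h_k^w$ has $Q$-integral zero in each argument.

Consider a product $F_{S_1}\cdots F_{S_q}$ and integrate out the angles. By \eqref{eq:omega}, each index in $S_1\cup\dots\cup S_q$ contributes exactly one factor $w(Z_i)$, however many of the sets contain it. The same factor may be inserted for the remaining indices, because $Pw=1$. Expanding the $q$-th power therefore shows that
\[
M_q=\E\Big(L\sum_SF_S\Big)^q .
\]
By \eqref{eq:global} and $e\,16^k25^k\le B^k$, Lemma~\ref{le:low} applies. It gives $|M_q|\le C^qq!$.

{\em Step 3: moments of order $q>c_1L$.} Since $Qh_1^w=0$, \eqref{eq:h1} gives $|Ph_1^w|=|P((1-w)h_1^w)|\le7/m$. If $\varphi$ is the real or the imaginary part of $h_1^w$, then
\[
Pe^{\pm\varphi/4}\le1+\frac7{4m}+\frac{44}{16m}\le1+\frac5m .
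\]
Hence $\E\exp(|\sum_i\varphi(Z_i)|/4)\le2e^{5L}$. Now $|R_w|\le3L+|\sum_ih_1^w(Z_i)|$ by \eqref{eq:dec}. The Cauchy--Schwarz inequality gives $\E e^{|R_w|/8}\le2e^{6L}$, and a second application gives
\[
|M_q|\le16^qq!\;\E\Big[e^{|R_w|/16}\prod_{i=1}^N|w(Z_i)|\Big]\le16^qq!\,\sqrt2\,e^{3L}e^{L/2}.
\]
As $L<q/c_1$, this is at most $C^qq!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{le:real} and $\E R=0$ give $\E e^{aR}\le1+Ca^2v$ for real $a$ with $|a|\le c$. Combine this with \eqref{eq:H} by the Cauchy--Schwarz inequality. We obtain an absolute constant $0<r<\min(1,c_2)$ such that $\log\E e^{aY}\le v$ for $-r\le a\le r$.

By Lemma~\ref{le:zero}, $\E e^{\lambda Y}$ has a holomorphic logarithm $f$ on $|\lambda|<c_2$ with $f(0)=0$. For $|\lambda|\le r$,
\[
\operatorname{Re}f(\lambda)\le\log\E e^{(\operatorname{Re}\lambda)Y}\le v .
\]
The function $v-\operatorname{Re}f(re^{\mathrm{i}\vartheta})$ is thus nonnegative and has mean $v$. Its Fourier coefficients have modulus at most $v$. This means that $|\kappa_j(Y)|\,r^j/j!\le2v$ for $j\ge1$. For $j\ge3$ we have $2r^{-j}\le(2r^{-3})^{j-2}$ and $\kappa_j(Y)=L^j\kappa_j(U)$. The theorem follows with $C_0=2r^{-3}$.
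\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:tails}]
We may assume $\sigma>0$. Replacing $h$ by $1-h$ gives the statements for $p-U$.

(i) Summing the cumulant series, we find for $0\le s<L/(2C_0)$
\begin{equation}\label{eq:mgf}
\log\E e^{s(U-p)}\le\frac{\sigma^2s^2}2\Big(1+2\sum_{n\ge1}(C_0s/L)^n\Big)\le\frac{\sigma^2s^2}{2(1-2C_0s/L)} .
\end{equation}
Apply Markov's inequality with $s=t/(\sigma^2+2C_0t/L)$.

(ii) We use the following consequence of Lemma~2.3 of \citet{SaSt}; see also \citet{DJS}. There are absolute constants $c_3,C_3>0$ such that, if $X$ has mean zero, variance one and $|\kappa_j(X)|\le j!\,\Delta^{2-j}$ for all $j\ge3$, then
\begin{equation}\label{eq:RSS}
\Big|\log\frac{\PP[X\ge x]}{\tail(x)}\Big|\le C_3\frac{1+x^3}\Delta\qquad\text{whenever }x\ge0\text{ and }1+x\le c_3\Delta .
\end{equation}
By Theorem~\ref{th:main}, this applies to $X=(U-p)/\sigma$ with $\Delta=L\sigma/C_0$.

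(iii) Let $\varepsilon=\min(c_3/3,1/(18C_3))$. Suppose first that $z\le\varepsilon\Delta$, and put $\delta=9C_3z^2/\Delta\le z/2$. Since $-(\log\tail)'(x)\ge x$, inequality \eqref{eq:RSS} gives
\[
\log\frac{\PP[X\ge z+\delta]}{\tail(z)}\le-\delta z+\frac{9C_3z^3}\Delta=0,\qquad
\log\frac{\PP[X\ge z-\delta]}{\tail(z)}\ge\frac{\delta z}2-\frac{2C_3z^3}\Delta\ge0 .
\]
This is the claim, because $\sigma\delta=9C_0C_3z^2/L$.

Suppose now that $z>\varepsilon\Delta$, so that $\sigma\le C_0z/(\varepsilon L)$. For large enough $C$, part (i) gives $\PP[U-p\ge Cz^2/L]\le e^{-3z^2}$, and
\begin{equation}\label{eq:gauss}
e^{-3z^2}\le\tail(z)\qquad\text{for }z\ge1 .
\end{equation}
For large enough $C$ we also have $z\sigma-Cz^2/L\le-\sigma$. Cantelli's inequality gives $\PP[U-p\ge-\sigma]\ge1/2\ge\tail(z)$.
\end{proof}

\subsection{Proofs of Section~\ref{se:fp}}

We fix a covariate and omit it from the notation. Recall that now $N=Lm$ with $L\ge2$.

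\begin{proof}[Proof of Corollary~\ref{co:fixed}]
Given the data, Hoeffding's lemma bounds the conditional expectation of $e^{s(\Pi-U)}$ by $e^{s^2/(8T)}$. Hence \eqref{eq:mgf} holds for $\pm(\Pi-p)$ with $\sigma^2+1/(4T)$ in place of $\sigma^2$. Apply Markov's inequality as before and sum over the covariates.
\end{proof}

For fixed data, let $S$ be a uniform $m$-subset of $\{1,\dots,N\}$. Write $\E_S$ for the expectation over $S$, and abbreviate $h(Z_S)$ by $h$. Put
\[
a_i=\E_S[h\mid i\in S]-U,\qquad W=\sum_{i=1}^Na_i^2 .
\]

\begin{lemma}[Concentration of the jackknife]\label{le:jack}
For $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\Big|\frac{\sqrt W}{L-1}-\sigma\Big|\le\frac{C\sqrt x}L .
\]
\end{lemma}

\begin{proof}
{\em Step 1: the mean.} Let $U_{-i}$ be the U-statistic computed without $Z_i$. Then $U-U_{-i}=a_i/(L-1)$. Since $U$ is the average of the $U_{-i}$, symmetry gives $\E(U-U_{-i})^2=\Var(U_{-i})-\sigma^2$. By \eqref{eq:var},
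\[
\frac{\E W}{(L-1)^2}-\sigma^2=\sum_{k=1}^m\rho_k\Big(\frac{Nk}{N-k}-1\Big)\beta_k .
\]
The coefficient of $\beta_1$ is $1/(L(N-1))\le2L^{-2}$. For $k\ge2$ the coefficient lies between $0$ and $2kL^{-k}\le4L^{-2}$. Hence
\begin{equation}\label{eq:bias}
\sigma\le\frac{\sqrt{\E W}}{L-1}\le\sigma+\frac1L .
\end{equation}

{\em Step 2: deleting an observation.} Let $a^{(j)}$ and $W_j$ be defined like $a$ and $W$ from the observations other than $Z_j$. We show that, for all data and an absolute constant $b$,
\begin{equation}\label{eq:self}
|W-W_j|\le b,\qquad\sum_j(W-W_j)^2\le b\,(W+1).
\end{equation}
Since $\sum_ia_i=0$, the sum $\sum_{i\in S}a_i$ has variance at most $W/L$. Its covariance with $h$ equals $W/L$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:W}
W\le L/4 .
\end{equation}
Let $\bar a^{\,j}$ be the vector $(a_i)_{i\ne j}$ minus its average. Then $0\le W-\|\bar a^{\,j}\|^2\le2a_j^2$. If $m=1$, then $a^{(j)}=\bar a^{\,j}$, and \eqref{eq:self} follows from $|a_j|\le1$.

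Let $m\ge2$, so that $N\ge4$. For $i\ne j$ put
\[
g_{ij}=\E_S[h\mid i,j\in S]-U-\frac{N-1}{N-2}(a_i+a_j).
\]
This array is symmetric and its rows sum to zero. Apply \eqref{eq:W} to the uniform $(m-1)$-subset $S\setminus\{j\}$, conditionally on $j\in S$. By the triangle inequality,
\[
\|g_{\cdot j}\|\le\sqrt{L/2}+\tfrac32\sqrt{L/4}\le2\sqrt L .
\]
Write $\|g\|^2=\sum_{i\ne j}g_{ij}^2$ and $G=\sum_{i\ne j;\ i,j\in S}g_{ij}$. The vanishing row sums give
\[
\E_S[hG]=\rho_2\|g\|^2,\qquad\E_SG^2=2(\rho_2-2\rho_3+\rho_4)\|g\|^2\le2\rho_2\|g\|^2 .
\]
Hence $\|g\|^2\le2/\rho_2\le4L^2$.

Split $\E_S[h\mid i\in S]$ according to whether $j\in S$, and centre over $i\ne j$. This yields
\[
a^{(j)}=(1-\varepsilon)\,\bar a^{\,j}-\frac{m-1}{N-m}\,g_{\cdot j},\qquad
\varepsilon=\frac{m-1}{(N-2)(N-m)}\le\frac2{LN}.
\]
Let $\gamma_j$ be the norm of the second term. Since $(m-1)/(N-m)\le2/L$, we have $\gamma_j\le4/\sqrt L$ and $\sum_j\gamma_j^2\le16$. By \eqref{eq:W},
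\[
|W-W_j|\le2a_j^2+\frac1N+2\gamma_j\sqrt W+\gamma_j^2 .
\]
Each term on the right is bounded by an absolute constant. For each term, the sum of squares over $j$ is at most $C(W+1)$. This proves \eqref{eq:self}.

{\em Step 3: concentration.} We use the entropy method for self-bounding functions. Let $X$ be a bounded function of independent variables, and let $X_j$ be bounded functions that omit the $j$-th variable. Theorem~6.6 of \citet{BLM} states that, for all real $s$,
\[
s\,\E[Xe^{sX}]-\E e^{sX}\log\E e^{sX}\le\sum_j\E\big[e^{sX}\phi(-s(X-X_j))\big],
\]
where $\phi(y)=e^y-1-y$. Take $X=W+1$ and $X_j=W_j+1$. Put $\psi(s)=\log\E e^{sX}$ and $\mu=\E X$. For $|s|\le1/(2b)$, \eqref{eq:self} gives $s\psi'-\psi\le bs^2\psi'$, that is, $(\psi/s)'\le b\psi'$. Integration gives $\psi(s)\le s\mu/(1-bs)$ for both signs of $s$. Thus $\psi(s)-s\mu\le2b\mu s^2$.

By Markov's inequality, $|W-\E W|\le C(\sqrt{\mu x}+x)$ with probability at least $1-2e^{-x}$. Treating the cases $\E W\ge x$ and $\E W<x$ separately, we get $|\sqrt W-\sqrt{\E W}|\le C\sqrt x$ on this event. Together with \eqref{eq:bias}, this proves the lemma.
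\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stud}]
Given the data, $(\Pi_i)_{i\le N}$ is an average of $T$ i.i.d.\ vectors in $\{0,1\}^N$ with mean $(U+a_i)_{i\le N}$. Its Euclidean distance to this mean has expectation at most $\sqrt{N/(4T)}\le1/2$. The distance changes by at most $\sqrt N/T$ when one iteration is replaced. By the bounded differences inequality, it exceeds $1/2+\sqrt{x/2}$ with probability at most $e^{-x}$. Centring a vector does not increase its norm, so the same bound holds for $|(L-1)\hat\sigma-\sqrt W|$.

Since $T\ge L^2$, Hoeffding's inequality gives $|\Pi-U|\le\sqrt x/L$ with probability at least $1-2e^{-x}$. Take $x=6z^2$ and combine these two facts with Lemma~\ref{le:jack}. By \eqref{eq:gauss},
\begin{equation}\label{eq:good}
\PP\big[|\Pi-U|+z|\hat\sigma-\sigma|>Cz^2/L\big]\le5e^{-6z^2}\le e^{-z^2}\,\tail(z).
\end{equation}
The theorem follows from \eqref{eq:good} and Corollary~\ref{co:tails}(iii).
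\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:rule}]
Part (i) follows by summing the first bound of Theorem~\ref{th:stud} over $A_\theta$.

For (ii), note that outside the event in \eqref{eq:good}, a covariate can be missed only if $U<\theta+z\sigma+(K+C)z^2/L$. Apply Corollary~\ref{co:tails}(iii) to $p-U$, enlarging the constant.

For (iii), put $\delta=(K+C)z^2/(L\sigma)$, so that $z\delta\to0$. By \eqref{eq:good}, both selection probabilities lie between
\[
\PP[U-p\ge(z+\delta)\sigma]-e^{-z^2}\tail(z)\qquad\text{and}\qquad\PP[U-p\ge(z-\delta)\sigma]+e^{-z^2}\tail(z).
\]
The claim follows from Corollary~\ref{co:tails}(ii) and $\tail(z\pm\delta)/\tail(z)\to1$.
\end{proof}

\subsection{Proof for Section~\ref{se:cov}}

\begin{proof}[Proof of Proposition~\ref{pr:score}]
The kernel $h_d$ is a function of the standard normal vector $G=m^{-1/2}\sum_{i\le m}Z_i$. Let $\nu_k$ be the squared norm of its Hermite component of degree $k$. Then $\sum_{k\ge1}\nu_k=\Var(h_d)\le p$.

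The correlation between corresponding coordinates of $G$ and $Z_1$ is $m^{-1/2}$. Hence $\beta_1=\sum_{k\ge1}m^{1-k}\nu_k$, and $0\le\beta_1-\nu_1\le p/m$. By \eqref{eq:var}, $0\le L\sigma(d)^2-\beta_1\le p/L$.

It remains to compute $\nu_1=\sum_{d'}(\E[h_dG_{d'}])^2$. By symmetry, $\E[h_dG_d]=pM$. Adding a constant to all scores does not change $h_d$, so $h_d$ is independent of $\sum_{d'}G_{d'}$. Therefore $\E[h_dG_{d'}]=-pM/(D-1)$ for $d'\ne d$, and $\nu_1=p^2M^2D/(D-1)$.
\end{proof}

\end{document}
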